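# Superlinear Convergence of Primal-Dual Interior-Point Methods in a Wide Neighborhood: Semidefinite Programs and the Sharp Q-Order of the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

For primal-dual linear programming iterates that stay in a wide neighborhood of the central path, Zhang and Tapia gave parameter conditions under which the duality gap converges with Q-order $1+\lambda$ and the iterates with R-order $1+\lambda$. We keep the neighborhood assumption, sharpen their theorem, and extend it to strictly feasible semidefinite programs with the AHO, NT and HKM directions. (For AHO, the neighborhood is defined by the symmetrized product.) Neither nondegeneracy nor strict complementarity is assumed.

The parameter conditions prove to be necessary as well as sufficient for the rate of the gap. Q-superlinear convergence of the gap forces the iterates to converge to a strictly complementary solution, and we determine their error up to constant factors. The best Q-order that can be guaranteed for the iterates is $\max\{1,\lambda(1+\lambda)\}$, even for linear programs. For each direction and each $\lambda\in(0,1]$, the assumptions can be met from some starting point if and only if a strictly complementary solution exists.

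## 1 Introduction

The problem studied in this paper is the semidefinite program
$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{1.1}$$
where $C$ and $X$ are real symmetric $n\times n$ matrices, $C\bullet X=\operatorname{tr}(CX)$, and $\mathcal A$ is a linear map with null space $L$. The primal-dual feasible set is
$$\mathcal F=\{Z=(X,Y):\ \mathcal AX=b,\ Y-C\in L^\perp,\ X,Y\succeq0\}.$$
We assume throughout that $\mathcal F$ contains a strictly feasible pair, meaning one with $X,Y\succ0$. The solution set $\mathcal S=\{Z\in\mathcal F:XY=0\}$ is then nonempty.

Let $\mu(Z)=X\bullet Y/n$. For $Z,Z'\in\mathcal F$, the orthogonality of $X-X'$ and $Y-Y'$ gives
$$X\bullet Y'+X'\bullet Y=n\big(\mu(Z)+\mu(Z')\big). \tag{1.2}$$
Hence $\mu$ is affine on $\mathcal F$ and its sublevel sets are compact.

Write $\operatorname{sym}B=(B+B^\top)/2$. The standard search directions linearize $XY=\sigma\mu I$ and symmetrize the result with a weight $W\succ0$; see Monteiro and Zhang [15]. We fix one of the following two choices.

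- **Case I.** $W=I$. This is the AHO direction [2].
- **Case II.** $W=W_p(X,Y)=X^{-1/2}(X^{1/2}YX^{1/2})^pX^{-1/2}$ for some $p\in[0,1]$. The values $p=1,\frac12,0$ give the HKM, NT and dual HKM directions.

**Algorithm 1 (Generic Primal-Dual Algorithm)**

Start from a strictly feasible $Z^0$. For $k=0,1,2,\dots$, let $\mu_k=\mu(Z^k)$, let $W^k$ be the weight at $Z^k$, and proceed as follows.

1. Select $\sigma_k\in[0,1)$ and $\tau_k\in(0,1)$.
2. Find $\Delta Z^k\in L\times L^\perp$ such that
$$\operatorname{sym}(W^kN^k)=0,\qquad N^k=\Delta X^kY^k+X^k\Delta Y^k+X^kY^k-\sigma_k\mu_kI. \tag{1.3}$$
3. Set $\hat\alpha_k=\max\{\alpha:Z^k+\alpha\Delta Z^k\in\mathcal F\}$ and $\alpha_k=\min\{1,\tau_k\hat\alpha_k\}$.
4. Set $Z^{k+1}=Z^k+\alpha_k\Delta Z^k$.

With diagonal data and a diagonal starting point, this is the usual method for linear programming.

Equation (1.3) implies $\operatorname{tr}N^k=0$, so a step of length $\alpha$ multiplies the gap by $1-\alpha(1-\sigma_k)$. Therefore
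$$\rho_k:=\frac{\mu_{k+1}}{\mu_k}=1-\alpha_k(1-\sigma_k),\qquad \hat\alpha_k\le\frac1{1-\sigma_k}. \tag{1.4}$$
We shall also use the identity
$$\alpha_kN^k=X^{k+1}Y^k+X^kY^{k+1}-(2-\alpha_k)X^kY^k-\alpha_k\sigma_k\mu_kI. \tag{1.5}$$

For linear programs, the local theory of Algorithm 1 goes back to Zhang, Tapia and Dennis [23]. Zhang and Tapia [22] freed it from nondegeneracy and from the hypothesis that the iterates converge. Their question about one-step quadratic convergence on degenerate problems was answered by Gonzaga's safeguarded largest-step method [6]. Convergence of the iterates was established under additional conditions by Tapia, Zhang and Ye [21] and by Bonnans and Gonzaga [5]. The work closest to our results on the order of the iterates is that of Potra [16], who gave sufficient conditions for their Q-superlinear convergence in linear complementarity problems and verified them for several methods.

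For semidefinite programs, the results known to us concern particular algorithms or nondegenerate problems.

- With the HKM and NT directions, Kojima, Shida and Shindoh [9], Potra and Sheng [17], Luo, Sturm and Zhang [12] and Sim [20] prove superlinear convergence of predictor-corrector methods. They use strict complementarity together with further conditions, such as a shrinking neighborhood.
- With the AHO direction, a predictor-corrector cycle converges quadratically under strict complementarity alone [10, 11].
- Mohammad-Nezhad, Sampourmahani and Terlaky [13] have recently dispensed with strict complementarity, under a regularity condition, by using high-order predictors along reparametrized paths. Such steps lie outside Algorithm 1.

It is natural to ask whether the parameter-based theorem of [22] holds for semidefinite programs with no regularity hypothesis on the solutions, and what it really implies about the iterates. We answer both questions. Strict complementarity, the bound $\|X^kY^k\|=O(\mu_k)$ and convergence of the iterates all appear as conclusions. The error formula and the sharp Q-order that we obtain strengthen [22] for linear programs as well.

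Section 2 collects notation and tools. The main result, Theorem 3.2, is proved in Section 3. Section 4 shows that its order is sharp and determines when its assumptions can be satisfied. Section 5 discusses its scope.

## 2 Preliminaries

Norms are Frobenius norms. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$. Constants may depend on the problem and on the run of the algorithm, but not on $k$. A positive sequence $a_k\to0$ has Q-order $q$ if $a_{k+1}=O(a_k^q)$. A family of symmetric matrices is *well scaled* if all their eigenvalues lie in one compact subinterval of $(0,\infty)$.

A congruence $(X,Y)\mapsto(GXG^\top,G^{-\top}YG^{-1})$, applied also to the data, preserves (1.3) if $W$ is replaced by $G^{-\top}WG^{-1}$. The weight $W_p=X^{-1}(XY)^p$ transforms in exactly this way. Multiplying $Y$ by a positive number only multiplies $W_p$ by a positive number. Note also that $W_pXY$ is symmetric positive definite.

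A strictly feasible $Z$ is *$\gamma$-central* if $\lambda_{\min}(XY)\ge\gamma\mu(Z)$, or equivalently $Y\succeq\gamma\mu(Z)X^{-1}$. Testing with a real eigenvector of $XY$ shows that, for any $W\succ0$,
$$\operatorname{sym}(WXY)\succeq tW\quad\Longrightarrow\quad\lambda_{\min}(XY)\ge t. \tag{2.1}$$
For $W=W_p$ the two conditions are equivalent.

The first lemma is the matrix form of an argument in [7].

**Lemma 2.1 (Güler–Ye)** *If $Z$ is $\gamma$-central and $Z'\in\mathcal F$, then $X'\preceq\kappa X$ and $Y'\preceq\kappa Y$, where*
$$\kappa=\frac{n(\mu(Z)+\mu(Z'))}{\gamma\mu(Z)}.$$

**Proof:** By (1.2), $\gamma\mu(Z)\operatorname{tr}(X^{-1}X')\le X'\bullet Y\le n(\mu(Z)+\mu(Z'))$. The argument for $Y'$ is the same. ∎

The next lemma underlies the existence theory for search directions in [19].

**Lemma 2.2 (Shida–Shindoh–Kojima)** *Let $P,R,\Omega\succ0$ and $\operatorname{sym}(\Omega PR)\succ0$. The map $K\mapsto\operatorname{sym}(\Omega PK)$ is invertible on symmetric matrices. The operator $\mathcal H$ defined on them by*
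$$\operatorname{sym}(\Omega P\,\mathcal H(H))=\operatorname{sym}(\Omega HR)$$
*satisfies $H\bullet\mathcal H(H)>0$ for $H\ne0$.*

**Proof:** A congruence reduces the claim to $\Omega=I$, where the first map is a Lyapunov operator. Write $H=\operatorname{sym}(PB)$ with $B$ symmetric. Then
$$H\bullet\mathcal H(H)=B\bullet\operatorname{sym}(HR)=\tfrac12\operatorname{tr}(RBPB)+\tfrac12\operatorname{tr}\big(B\operatorname{sym}(PR)B\big)>0.\qquad∎$$

In particular, (1.3) has a unique solution whenever $\operatorname{sym}(W^kX^kY^k)\succ0$.

We need one standard fact from real algebraic geometry; see [4, Chapters 2 and 3].

**Lemma 2.3 (Puiseux)** *If $m$ is a positive semialgebraic function on $(0,\infty)$ and $m(t)\to0$ as $t\downarrow0$, then $m(t)=ct^q(1+o(1))$ as $t\downarrow0$, for some $c,q>0$.*

For the rest of this section, suppose that some solution is strictly complementary, that is, $X+Y\succ0$. Choose an orthonormal basis adapted to the ranges of its two matrices, and partition every pair as
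$$X=\begin{pmatrix}P&U\\U^\top&T\end{pmatrix},\qquad Y=\begin{pmatrix}R&V\\V^\top&Q\end{pmatrix},$$
so that $P,Q\succ0$ at that solution. Empty blocks are allowed. By (1.2), $\mathcal S$ consists of the feasible pairs whose blocks $U,T,R,V$ vanish.

The *analytic center* $Z^c$ is the unique minimizer over $\mathcal S$ of
$$\phi=-\log\det P-\log\det Q.$$
After a block diagonal congruence we may assume that
$$X^c=\operatorname{diag}(I,0),\qquad Y^c=\operatorname{diag}(0,I).$$
We use these coordinates whenever blocks appear. They alter norms only by constant factors. They leave Case II unchanged, and in Case I they turn the weight into a constant matrix $\operatorname{diag}(W_1,W_2)$. By (1.2),
$$\operatorname{tr}R+\operatorname{tr}T=n\mu(Z)\qquad(Z\in\mathcal F). \tag{2.2}$$

Define
$$L_1=\{H:\operatorname{diag}(H,0)\in L\},\qquad L_2=\{H:\operatorname{diag}(0,H)\in L^\perp\},$$
and regard $\mathcal T=L_1\times L_2$ as a subspace of $L\times L^\perp$. The affine hull of $\mathcal S$ is $Z^c+\mathcal T$. On it,
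$$\nabla\phi=-(\Pi_1P^{-1},\Pi_2Q^{-1}),$$
where $\Pi_i$ is the orthogonal projector onto $L_i$.

Estimates of the following kind are familiar from the study of central paths [12, 18].

**Lemma 2.4** *For $Z\in\mathcal F$ and well scaled $B_1,B_2$,*
$$\|U\|+\|V\|=O\big(\|B_1U+VB_2\|+\mu(Z)\big).$$
*The same bound holds with $U$ and $V$ interchanged.*

**Proof:** The matrix $X-X^c\in L$ has $(2,2)$ block $T=O(\mu)$. Subtract from it the smallest element of $L$ having that block. This gives $E\in L$ with $E_{22}=0$ and $E_{12}=U+O(\mu)$. Similarly there is $F\in L^\perp$ with $F_{11}=0$ and $F_{12}=V+O(\mu)$. Then $E_{12}\bullet F_{12}=0$, so the two terms on the right of
$$B_1^{-1/2}(B_1E_{12}+F_{12}B_2)B_2^{-1/2}=B_1^{1/2}E_{12}B_2^{-1/2}+B_1^{-1/2}F_{12}B_2^{1/2}$$
are orthogonal. The bound follows. The argument is symmetric in $E_{12}$ and $F_{12}$. ∎

For $\nu>0$, *rescaling at level $\nu$* means applying the congruence $G=\operatorname{diag}(I,\nu^{-1/2}I)$ and then dividing $Y$ by $\nu$. We mark rescaled matrices and blocks with a tilde:
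$$\tilde X=\begin{pmatrix}P&U/\sqrt\nu\\U^\top/\sqrt\nu&T/\nu\end{pmatrix},\qquad \tilde Y=\begin{pmatrix}R/\nu&V/\sqrt\nu\\V^\top/\sqrt\nu&Q\end{pmatrix},$$
$$\tilde N=\begin{pmatrix}N_{11}/\nu&N_{12}/\sqrt\nu\\N_{21}/\nu^{3/2}&N_{22}/\nu\end{pmatrix}. \tag{2.3}$$
In Case II put $\tilde W=W_p(\tilde X,\tilde Y)$. Equation (1.3) is then equivalent to
$$\operatorname{sym}(\tilde W_{11}\tilde N_{11}+\tilde W_{12}\tilde N_{21})=0,\qquad \operatorname{sym}(\tilde W_{22}\tilde N_{22}+\tilde W_{21}\tilde N_{12})=0, \tag{2.4}$$
$$\tilde W_{11}\tilde N_{12}+\tilde W_{12}\tilde N_{22}+\tilde N_{11}^\top\tilde W_{12}+\tilde N_{21}^\top\tilde W_{22}=0. \tag{2.5}$$
The function $W_p$ is smooth, and it is block diagonal when its arguments are. So if $\tilde X$ and $\tilde Y$ are well scaled, then $\tilde W$ is well scaled and
$$\tilde W_{12}=O(\|\tilde U\|+\|\tilde V\|). \tag{2.6}$$

## 3 Superlinear Convergence of the Gap and of the Iterates

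We number the assumptions as in [22].

- **A1** $\mu_k\to0$.
- **A2** $\operatorname{sym}(W^kX^kY^k)\succeq\gamma\mu_kW^k$ for all $k$, with a fixed $\gamma\in(0,1)$.
- **A3** $\sigma_k\to0$ and $\tau_k\to1$.
- **A4** $\sigma_k=O(\mu_k^\lambda)$ and $1-\tau_k=O(\mu_k^\lambda)$, with a fixed $\lambda\in(0,1]$.

In Case II, A2 is the usual wide neighborhood condition $\lambda_{\min}(X^kY^k)\ge\gamma\mu_k$. In Case I it reads $\operatorname{sym}(X^kY^k)\succeq\gamma\mu_kI$. For linear programs both reduce to $x_i^ky_i^k\ge\gamma\mu_k$. In this notation the main theorem of [22] is as follows.

**Theorem 3.1 (Zhang–Tapia)** *Apply Algorithm 1 to a linear program. Under A1–A3, $\mu_k\to0$ Q-superlinearly. If A4 also holds, then $\{\mu_k\}$ has Q-order $1+\lambda$, and the iterates converge to a solution with R-order $1+\lambda$.*

Our main result contains Theorem 3.1 as a special case.

**Theorem 3.2** *Let $\{Z^k\}$ be generated by Algorithm 1 for problem (1.1), in Case I or Case II. Assume A2.*

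*(i) For every $k$,*
$$\max\{\sigma_k,\,1-\tau_k\}\le\frac{\mu_{k+1}}{\mu_k}\le\max\Big\{\sigma_k,\,\frac{2n}{\gamma}(1-\tau_k)\Big\}. \tag{3.1}$$
*Thus $\mu_k\to0$ Q-superlinearly if and only if A3 holds, and with Q-order $1+\lambda$ if and only if A3 and A4 hold.*

*Assume in addition A3.*

*(ii) The sequence $\{Z^k\}$ converges to a strictly complementary solution $Z^*$, and $\|X^kY^k\|=O(\mu_k)$. If $\sum\sigma_k=\infty$, then $Z^*=Z^c$.*

*(iii) With $e_k=\|Z^k-Z^*\|$ and $d_k=\|Z^k-Z^c\|$,*
$$e_k\asymp\mu_k+\sum_{j\ge k}\sigma_jd_j. \tag{3.2}$$
*The iterates converge Q-superlinearly if and only if $\sigma_{k+1}d_{k+1}=o(\mu_k+\sigma_kd_k)$.*

*Assume in addition A4.*

*(iv) We have $e_k=O(\mu_k^\lambda)$, so the iterates have R-order $1+\lambda$, and*
$$e_{k+1}=O\big(e_k^{\max\{1,\lambda(1+\lambda)\}}\big). \tag{3.3}$$
*In particular, they converge Q-superlinearly if $\lambda>(\sqrt5-1)/2$ and Q-quadratically if $\lambda=1$. If $Z^*=Z^c$, or if $\sigma_k\asymp\mu_k^\lambda$, they have Q-order $1+\lambda$.*

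The proof rests on three lemmas. In their proofs we drop the index $k$ and mark the next iterate with a superscript $+$. By (2.1), iterates satisfying A2 are $\gamma$-central. By (1.4), $\sigma\le\rho$ and $1-\alpha\le\rho$.

The first lemma is a semidefinite counterpart of the result of Monteiro and Wright [14] for linear complementarity problems. The function $m$ in its proof is modeled on the max central path of Allamigeon et al. [3].

**Lemma 3.1** *If A2 holds and $\liminf\rho_k=0$, then every limit point of $\{Z^k\}$ is a strictly complementary solution.*

**Proof:** Clearly $\mu_k\downarrow0$. Along a subsequence on which $\rho\to0$, put
$$\theta=\rho^{1/4},\qquad Z'=\theta Z+(1-\theta)Z^+.$$
We first show that $Z'$ is eventually $(\gamma/4)$-central. By (1.3), (1.5) and A2,
$$\operatorname{sym}\big(W(X^+Y+XY^+)\big)\succeq\gamma\mu W.$$
Expanding $X'Y'$ therefore gives
$$\operatorname{sym}(WX'Y')\succeq\theta\gamma\mu W+(1-\theta)^2\operatorname{sym}(WX^+Y^+). \tag{3.4}$$

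In Case I the last term is positive semidefinite, by A2 at $Z^+$.

In Case II use invariance to take $X=I$ and $\mu=1$. Then $Y$ and $W=Y^p$ have eigenvalues in $[\gamma,n]$, and $X^+,Y^+$ are bounded by Lemma 2.1. Hence
$$\|X^+Y^+\|^2\le\|X^+\|\,\|Y^+\|\,(X^+\bullet Y^+)=O(\rho).$$
So the last term of (3.4) is bounded below by $-O(\theta^2)\mu W$.

In both cases (2.1) gives $\lambda_{\min}(X'Y')\ge\theta\gamma\mu/2$ eventually. Since $\theta\mu\le\mu(Z')\le2\theta\mu$, the point $Z'$ is $(\gamma/4)$-central.

Now let $Z^*$ be any limit point of $\{Z^k\}$, and let $v$ be a unit vector with $X^*v=0$. Define
$$m(t)=\max\{v^\top Xv:\ Z\in\mathcal F,\ \mu(Z)\le t\},\qquad t>0.$$
This function is positive and nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. Lemma 2.1 gives $m(\mu_k)\le(2n/\gamma)v^\top X^kv$, so $m(t)\to0$ as $t\downarrow0$. Let $q>0$ be the exponent from Lemma 2.3.

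Applying Lemma 2.1 at $Z'$, we obtain
$$\frac{\gamma}{8n}\,m(\theta\mu)\le v^\top X'v\le\theta\,m(\mu)+m(\theta^4\mu).$$
Dividing by $m(\theta\mu)$ yields
$$\frac\gamma{8n}\le(\theta^{1-q}+\theta^{3q})(1+o(1)).$$
As $\theta\to0$, this forces $q\ge1$. Thus $v^\top X^kv\le m(\mu_k)=O(\mu_k)$ along the whole sequence. Consequently
$$v^\top Y^kv\ge\gamma\mu_k\,v^\top(X^k)^{-1}v\ge\frac{\gamma\mu_k}{v^\top X^kv}$$
is bounded away from zero. Hence $v^\top Y^*v>0$, which proves $X^*+Y^*\succ0$. ∎

The iterates are bounded, so they have a limit point. Under the hypotheses of Lemma 3.1, the block notation of Section 2 is therefore available.

Lemma 2.1 with $Z'=Z^c$ gives $P,Q\succeq(\gamma/n)I$. Rescale $Z^k$ at level $\mu_k$. By (2.2) the matrices $\tilde X,\tilde Y$ are bounded, and $\tilde Y\succeq\gamma\tilde X^{-1}$. Hence
$$\tilde X,\ \tilde Y,\ P,\ Q,\ \tilde R=R/\mu,\ \tilde T=T/\mu\quad\text{are well scaled.} \tag{3.5}$$
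This gives only $U,V=O(\sqrt\mu)$. The next lemma improves the bound. In Case II the improvement comes from a recursion that runs backward in $k$.

**Lemma 3.2** *If A2 holds and $\rho_k\to0$, then $b_k:=\|U^k\|+\|V^k\|=O(\mu_k)$.*

**Proof:** *Case I.* The matrix $\operatorname{sym}(WXY)$ is positive semidefinite, and its inner product with the constant matrix $W^{-1}$ is $n\mu$. It is therefore $O(\mu)$. Twice its $(1,2)$ block is
$$W_1(PV+UQ)+(RU+VT)W_2.$$
Hence $PV+UQ=O(\mu)$, and Lemma 2.4 applies.

*Case II.* Rescale both $Z$ and $Z^+$ at level $\mu=\mu_k$, and put
$$a=b_k/\sqrt\mu,\qquad a^+=b_{k+1}/\sqrt\mu.$$
Then $a=O(1)$, $a^+=O(\sqrt\rho)$, and $\tilde R^+,\tilde T^+=O(\rho)$.

We claim that $\tilde N\to0$. All the rescaled matrices are bounded, so it suffices to consider a subsequence along which they converge. Denote the limits by bars. Then $\bar X^+=\operatorname{diag}(\bar P^+,0)$ and $\bar Y^+=\operatorname{diag}(0,\bar Q^+)$. By (1.5),
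$$\bar X^{-1}\bar N\bar Y^{-1}=\bar X^{-1}\bar X^++\bar Y^+\bar Y^{-1}-I.$$
The right side is block lower triangular, with diagonal blocks
$$(\bar X^{-1})_{11}\bar P^+-I\qquad\text{and}\qquad\bar Q^+(\bar Y^{-1})_{22}-I.$$
Its eigenvalues are therefore real. The left side is similar to $(\bar W\bar X\bar Y)^{-1}(\bar W\bar N)$. This is the product of a symmetric positive definite matrix and a skew-symmetric one, so it is similar to a skew-symmetric matrix. Having real eigenvalues, it must vanish. The claim follows.

The $(2,1)$ block of (1.5) gives
$$\alpha\tilde N_{21}^\top=-(2-\alpha)(\tilde R\tilde U+\tilde V\tilde T)+O(a^++\rho a). \tag{3.6}$$
By Lemma 2.4 and (3.5), for large $k$,
$$a=O\big(\|\tilde N_{21}\|+a^++\sqrt\mu\big). \tag{3.7}$$
In particular $a\to0$. The diagonal blocks of (1.5) now read
$$\alpha\tilde N_{11}=(P^+-P)\tilde R+o(1),\qquad\alpha\tilde N_{22}=\tilde T(Q^+-Q)+o(1),$$
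so $P^+-P\to0$ and $Q^+-Q\to0$. The remaining block is
$$\alpha\tilde N_{12}=\big(P^+-(2-\alpha)P\big)\tilde V+\tilde U\big(Q^+-(2-\alpha)Q\big)+\tilde U^+Q+P\tilde V^+. \tag{3.8}$$
Thus $\|\tilde N_{12}\|\le o(1)a+O(a^+)$.

Insert this into (2.5), and use (2.6) and $\tilde N\to0$. The result is $\|\tilde N_{21}\|\le o(1)a+O(a^+)$. By (3.7), there is a constant $\kappa\ge1$ such that
$$b_k\le\kappa(b_{k+1}+\mu_k)$$
for all large $k$. Iterating this inequality gives
$$b_k\le\kappa^jb_{k+j}+\sum_{i=0}^{j-1}\kappa^{i+1}\mu_{k+i}.$$
Take $k$ so large that $\rho_l\le1/(4\kappa^2)$ for $l\ge k$. Since $b_{k+j}=O(\sqrt{\mu_{k+j}})$, the first term tends to zero as $j\to\infty$. The sum is at most $2\kappa\mu_k$. ∎

The third lemma says that, up to an error $O(\mu_k)$, the step is a descent step for $\phi$ on the solution set. For linear complementarity problems, the idea of analyzing the motion along the optimal face in this way appears in [5].

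**Lemma 3.3** *Let A2 hold and $\rho_k\to0$. Let $S^k$ be the orthogonal projection of $Z^k$ onto $Z^c+\mathcal T$. Then $Z^k-S^k=O(\mu_k)$. Moreover, there is $c>0$ such that, for all large $k$ and some $\zeta^k\in\mathcal T$,*
$$\Delta Z^k=\sigma_k\zeta^k+O(\mu_k),\qquad\|\zeta^k\|\asymp\|\nabla\phi(S^k)\|,\qquad\langle\nabla\phi(S^k),\zeta^k\rangle\le-c\|\zeta^k\|^2.$$

**Proof:** By (2.2) and Lemma 3.2, the blocks $U,V,R,T$ of both $Z$ and $Z^+$ are $O(\mu)$. Since $\alpha\to1$, so are the corresponding blocks of $\Delta Z$. The subspace $\mathcal T$ is the kernel of the linear map that extracts these four blocks from an element of $L\times L^\perp$. Hence $Z-Z^c$ and $\Delta Z$ are within $O(\mu)$ of $\mathcal T$. This proves the first assertion.

Put $K=(R+\Delta R)/\mu$. The matrix $\mu K$ is the $(1,1)$ block of $Y+\Delta Y-Y^c\in L^\perp$, so $\Pi_1K=0$. Also
$$N_{11}/\mu=\Delta P\,\tilde R+P(K-\sigma P^{-1})+O(\mu).$$

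Let $\Omega_i=W_i$ in Case I and $\Omega_i=\tilde W_{ii}$ in Case II. In Case II, the off-diagonal blocks of $\tilde W$, $\tilde N$ and $\tilde X\tilde Y$ are $O(\sqrt\mu)$, by Lemma 3.2, (2.6), (3.6) and (3.8). In either case, the $(1,1)$ blocks of (1.3) and of A2 therefore give, for large $k$,
$$\operatorname{sym}(\Omega_1N_{11}/\mu)=O(\mu),\qquad\operatorname{sym}(\Omega_1P\tilde R)\succeq\tfrac\gamma2\Omega_1.$$

The triples $(P,\tilde R,\Omega_1)$ thus lie in a compact set on which Lemma 2.2 applies. The corresponding operators $\mathcal H$ are uniformly bounded and uniformly positive definite, and
$$\mathcal H(\Delta P)+K=\sigma P^{-1}+O(\mu).$$
Apply $\Pi_1$ and use $\Delta P=\Pi_1\Delta P+O(\mu)$. With $\mathcal B_1=\Pi_1\mathcal H|_{L_1}$, we get
$$\Delta P=\sigma\mathcal B_1^{-1}\Pi_1P^{-1}+O(\mu).$$

For the $(2,2)$ block, use the identity
$$\operatorname{sym}(\Omega^{-1}B^\top)=\Omega^{-1}\operatorname{sym}(\Omega B)\,\Omega^{-1}.$$
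The same argument then applies to $N_{22}^\top$ with the triple $(Q,\tilde T,\Omega_2^{-1})$, and gives
$$\Delta Q=\sigma\mathcal B_2^{-1}\Pi_2Q^{-1}+O(\mu).$$

Finally, $(\Pi_1P^{-1},\Pi_2Q^{-1})=-\nabla\phi(S^k)+O(\mu)$. The operator $\mathcal B=\mathcal B_1\oplus\mathcal B_2$ is uniformly bounded and uniformly positive definite on $\mathcal T$. So $\zeta^k=-\mathcal B^{-1}\nabla\phi(S^k)$ has the required properties. ∎

**Proof of Theorem 3.2:** (i) The lower bound follows from (1.4), because $\alpha\le1$ and $\alpha(1-\sigma)\le\tau$.

If $\alpha=1$, then $\rho=\sigma$. Otherwise $Z^+=(1-\tau)Z+\tau\hat Z$, where one of the two matrices of $\hat Z=Z+\hat\alpha\Delta Z$ is singular. Say $\hat Xv=0$ with $v\ne0$. Lemma 2.1, applied at $Z^+$, gives
$$v^\top Xv\le\frac{2n}{\gamma\rho}\,v^\top X^+v=\frac{2n(1-\tau)}{\gamma\rho}\,v^\top Xv.$$
This proves (3.1), and the two equivalences follow from it.

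(ii) By (i), $\rho_k\to0$. So the three lemmas apply, and $\sum_{j\ge k}\mu_j=O(\mu_k)$. The bound $\|X^kY^k\|=O(\mu_k)$ follows from (2.2) and Lemma 3.2.

For convergence we use a Łojasiewicz-type length argument (compare [1]). Let
$$\mathcal K=\{Z\in\mathcal S:\ P,Q\succeq(\gamma/2n)I\},\qquad\psi=\big(\phi-\phi(Z^c)\big)^{1/2}.$$
On the compact convex set $\mathcal K$, the function $\phi$ is smooth and strongly convex, and $\nabla\phi(Z^c)=0$. Hence, on $\mathcal K$,
$$\psi(S)\asymp\|\nabla\phi(S)\|\asymp\|S-Z^c\|.$$
In particular $\nabla\psi=\nabla\phi/(2\psi)$ is bounded on $\mathcal K\setminus\{Z^c\}$, so $\psi$ is Lipschitz on $\mathcal K$.

Write $\psi_k=\psi(S^k)$ and $t_k=\alpha_k\sigma_k\to0$. For large $k$, both $S^k$ and $S^k+t_k\zeta^k$ lie in $\mathcal K$. Taylor's theorem and Lemma 3.3 give
$$\psi(S^k+t_k\zeta^k)^2\le\big(1-c_1t_k+O(t_k^2)\big)\psi_k^2$$
with $c_1>0$. Since $S^{k+1}=S^k+t_k\zeta^k+O(\mu_k)$ and $\alpha_k\to1$, there is $c_2>0$ such that
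$$c_2\sigma_k\psi_k\le\psi_k-\psi_{k+1}+O(\mu_k). \tag{3.9}$$
Thus $\sum\sigma_k\psi_k<\infty$. By Lemma 3.3,
$$\|Z^{k+1}-Z^k\|=O(\mu_k+\sigma_k\psi_k). \tag{3.10}$$
So $\{Z^k\}$ converges, and its limit $Z^*\in\mathcal K$ is strictly complementary. If $\sum\sigma_k=\infty$, then $\psi(Z^*)=\lim\psi_k=0$, that is, $Z^*=Z^c$.

(iii) Summing (3.10) gives
$$e_k=O\Big(\mu_k+\sum_{j\ge k}\sigma_j\psi_j\Big).$$
Conversely, $\mu_k=O(e_k)$, since $\mu$ is affine and vanishes at $Z^*$. Summing (3.9) and using the Lipschitz property of $\psi$ gives
$$c_2\sum_{j\ge k}\sigma_j\psi_j\le\psi_k-\psi(Z^*)+O(\mu_k)=O(e_k).$$
As $\psi_j=O(d_j)$ and $d_j=O(\psi_j+\mu_j)$, this proves (3.2).

Put $w_j=\mu_j+\sigma_jd_j$. Then (3.2) says that $e_k\asymp\sum_{j\ge k}w_j$. The tails of a convergent positive series decrease Q-superlinearly exactly when its terms do. Since $\mu_{k+1}=o(w_k)$, the stated criterion follows.

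(iv) By (3.2) and A4, $e_k=O(\mu_k^\lambda)$. Hence
$$e_{k+1}=O(\mu_{k+1}^\lambda)=O\big(\mu_k^{\lambda(1+\lambda)}\big)=O\big(e_k^{\lambda(1+\lambda)}\big).$$
The right side of (3.2) decreases with $k$, so $e_j=O(e_k)$ uniformly in $j\ge k$. Together these prove (3.3).

If $Z^*=Z^c$, then $d_j=e_j$ and
$$\sum_{j\ge k}\sigma_jd_j=O\Big(e_k\sum_{j\ge k}\sigma_j\Big)=o(e_k),$$
so $e_k\asymp\mu_k$. If $Z^*\ne Z^c$ and $\sigma_k\asymp\mu_k^\lambda$, then (3.2) gives $e_k\asymp\mu_k^\lambda$. In both situations $\{e_k\}$ inherits the Q-order $1+\lambda$ of $\{\mu_k\}$. ∎

## 4 Sharpness and Consistency of Assumptions

We first show that the exponent in (3.3) cannot be raised.

**Theorem 4.1** *For every $\lambda\in(0,1]$, there is a run of Algorithm 1 on a linear program with $n=2$ that satisfies A1–A4 and has*
$$e_{k+1}\asymp e_k^{\max\{1,\lambda(1+\lambda)\}}\qquad\text{for even }k.$$
*Consequently, A1–A4 guarantee Q-superlinear convergence of the iterates if and only if $\lambda>(\sqrt5-1)/2$.*

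**Proof:** Take the constraint $x_1+x_2=1$ and the zero objective. Then $y=(2\mu,2\mu)$, the primal analytic center is $x^c=(\frac12,\frac12)$, and (1.3) gives
$$\Delta x=\sigma(x^c-x),\qquad\Delta y=-(1-\sigma)y.$$
Start from $x^0=(\frac34,\frac14)$ with $\mu_0^\lambda\le\frac12$. Choose $\tau_k=1-\mu_k^\lambda$ for all $k$. Choose $\sigma_k=0$ for even $k$ and $\sigma_k=\mu_k^\lambda$ for odd $k$.

All $x^k$ lie between $x^0$ and $x^c$, so A2 holds with $\gamma=\frac12$, and $\hat\alpha_k=1/(1-\sigma_k)$. It follows that $\mu_{k+1}=\mu_k^{1+\lambda}$ for every $k$, so A1, A3 and A4 hold.

We have $x^k-x^c=(x^0-x^c)\prod_{j<k}(1-\sigma_j)$, and the product has a positive limit. Hence $e_k\asymp\mu_k+\sum_{j\ge k}\sigma_j$. For even $k$ this gives
$$e_k\asymp\mu_k+\mu_k^{\lambda(1+\lambda)},\qquad e_{k+1}\asymp\mu_k^{\lambda(1+\lambda)},$$
which is the first claim. The second follows from it and from Theorem 3.2(iv). ∎

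Next we identify the problems on which the assumptions of Theorem 3.2 can hold. The result covers $\lambda=1$, and it covers the NT and HKM directions without corrector steps. The linear map $\Lambda$ in the proof is of the kind used to prove analyticity of central paths in [8, 18].

**Theorem 4.2** *Fix a direction from Case I or Case II, and fix $\gamma\in(0,1)$ and $\lambda\in(0,1]$. The following statements are equivalent.*

*(i) Problem (1.1) has a strictly complementary solution.*

*(ii) For some starting point and some parameters, Algorithm 1 satisfies A2 and A3.*

*(iii) For some starting point and some parameters, Algorithm 1 satisfies A1–A4, with $\alpha_k=1$ and $\sigma_k/\mu_k^\lambda$ a positive constant.*

*Along a run as in (iii), both the gap and the iterates have Q-order $1+\lambda$.*

**Proof:** Clearly (iii) implies (ii). Theorem 3.2 shows that (ii) implies (i), and it also gives the last assertion. We assume (i) and construct an entire run as a fixed point.

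*Coordinates.* Let $\mathcal T'$ be the orthogonal complement of $\mathcal T$ in $L\times L^\perp$. For $H=(H_1,H_2)\in\mathcal T$ and $D=(E,F)\in\mathcal T'$, define
$$\Lambda(H,D)=(H_1+F_{11},\ H_2+E_{22},\ E_{12}+F_{12}).$$
Note that $H_1\perp F_{11}$ and $H_2\perp E_{22}$. So if $\Lambda(H,D)=0$, then $H$, $F_{11}$ and $E_{22}$ vanish. It follows that $E_{12}\perp F_{12}$, so these blocks vanish too, and $D\in\mathcal T\cap\mathcal T'=\{0\}$. The domain and target of $\Lambda$ both have dimension $n(n+1)/2$. Hence $\Lambda$ is bijective.

For small $\varepsilon>0$, let $\mathcal D$ be the set of triples $\omega=(\omega_1,\omega_2,\omega_3)$ in the target space with
$$\|\omega_1\|\le\varepsilon,\qquad\|\omega_2\|\le\varepsilon,\qquad\|\omega_3\|\le1.$$
To each such $\omega$ associate $(H,D)=\Lambda^{-1}(I+\omega_1,I+\omega_2,\omega_3)$. From now on, constants are independent of $\varepsilon$, $k$ and $\omega$.

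Since $\nabla\phi(Z^c)=0$, we have $I\perp L_1$ and $I\perp L_2$. Thus
$$\omega_1=H_1+(F_{11}-I),\qquad\omega_2=H_2+(E_{22}-I)$$
are orthogonal decompositions, and
$$H=O(\varepsilon),\qquad F_{11}=I+O(\varepsilon),\qquad E_{22}=I+O(\varepsilon),\qquad D=O(1). \tag{4.1}$$

*Candidate sequences.* Define $s_k=\varepsilon^{-2}\nu_k^\lambda$ and $\nu_{k+1}=s_k\nu_k$. Since $s_{k+1}=s_k^{1+\lambda}$, we can choose $\nu_0\in(0,1)$ so small that $\sum s_k\le\varepsilon^2$. Note that
$$\nu_k\le\varepsilon^2s_k,\qquad\nu_k^2\le\varepsilon^2\nu_{k+1}. \tag{4.2}$$
Given a sequence $\{\omega^k\}$ in $\mathcal D$, with associated pairs $(H^k,D^k)$, put
$$Z^k=Z^c+\sum_{j<k}s_jH^{j+1}+\nu_kD^k.$$
Then $P^k,Q^k=I+O(\varepsilon^2)$. After rescaling at level $\nu_k$, both matrices of $Z^k$ are $I+O(\varepsilon)$, with off-diagonal blocks $O(\sqrt{\nu_k})$. In particular, $Z^k$ is strictly feasible for small $\varepsilon$.

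*The equations.* Let
$$N=X^{k+1}Y^k+X^kY^{k+1}-X^kY^k-\nu_{k+1}I.$$
Its blocks are
$$\begin{aligned}N_{11}&=(P^+-P)R+PR^+-\nu_{k+1}I+O(\nu_k^2),\\ N_{22}&=T(Q^+-Q)+T^+Q-\nu_{k+1}I+O(\nu_k^2),\\ N_{12}&=(P^+-P)V+U(Q^+-Q)+U^+Q+PV^+,\\ N_{21}^\top&=-(RU+VT)+O(\nu_k\nu_{k+1}).\end{aligned}$$
Here $P^+-P=s_kH_1^{k+1}+O(\nu_k)$, and similarly for $Q$. By (4.1) and (4.2),
$$\begin{aligned}N_{ii}&=\nu_{k+1}\big(\omega_i^{k+1}+O(\varepsilon^2)\big),\qquad i=1,2,\\ N_{12}&=\nu_{k+1}\big(\omega_3^{k+1}+O(\varepsilon)\big),\\ N_{21}^\top&=-\nu_k^2\big(\omega_3^k+O(\varepsilon)\big).\end{aligned} \tag{4.3}$$

In Case I, the equation $\operatorname{sym}(WN)=0$ consists of
$$\operatorname{sym}(W_iN_{ii})=0\quad(i=1,2),\qquad N_{12}+W_1^{-1}N_{21}^\top W_2=0.$$
Divide by $\nu_{k+1}$ and invert the two fixed Lyapunov operators. By (4.2) and (4.3), the equations take the form
$$\omega_1^{k+1}=O(\varepsilon^2),\qquad\omega_2^{k+1}=O(\varepsilon^2),\qquad\omega_3^{k+1}=O(\varepsilon). \tag{4.4}$$
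We add the condition $\omega^0=0$.

In Case II, rescale at level $\nu_k$. Then $\tilde W=I+O(\varepsilon)$ and $\tilde W_{12}=O(\sqrt{\nu_k})$. By (2.3), (4.2) and (4.3), the left sides of (2.4) equal
$$s_k\big(\omega_i^{k+1}+O(\varepsilon^2)\big),\qquad i=1,2,$$
and the left side of (2.5) equals $-\sqrt{\nu_k}\,\big(\omega_3^k+O(\varepsilon)\big)$. So the equations take the form
$$\omega_1^{k+1}=O(\varepsilon^2),\qquad\omega_2^{k+1}=O(\varepsilon^2),\qquad\omega_3^{k}=O(\varepsilon). \tag{4.5}$$
We add the conditions $\omega_1^0=0$ and $\omega_2^0=0$.

*The fixed point.* In either case, every component of every $\omega^k$ occurs exactly once as a left side. Each right side is a continuous function of finitely many $\omega^j$. For small $\varepsilon$, the right sides therefore define a map of $\mathcal D^{\mathbb N}$ into itself that is continuous in the product topology. This set is compact and convex, so the Schauder–Tychonoff theorem provides a fixed point.

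At the fixed point, $\mu_0=\nu_0$ by (2.2). Also $\operatorname{tr}N=0$, which by (1.2) gives $\mu_{k+1}=\nu_{k+1}$. Hence $\Delta Z^k=Z^{k+1}-Z^k$ solves (1.3) with $\sigma_k=s_k=\varepsilon^{-2}\mu_k^\lambda$. Since $Z^{k+1}$ is strictly feasible, $\hat\alpha_k>1$. The choice $\tau_k=1/\hat\alpha_k$ gives $\alpha_k=1$, and (1.4) gives $1-\tau_k\le\sigma_k$. So A1, A3 and A4 hold.

Finally, the fixed point satisfies $\omega_3^k=O(\varepsilon)$ for all $k$. With (4.1), this gives $X^kY^k=\mu_k(I+O(\varepsilon))$. Thus A2 holds in both cases once $\varepsilon$ is small enough. ∎

## 5 Concluding Remarks

Under A2, inequality (3.1) shows that the two parameters determine the reduction of the gap at every iteration, up to the factor $2n/\gamma$. When that reduction is superlinear, formula (3.2) splits the error of the iterates into the gap and a drift along the solution set caused by centering. The drift is the reason why the Q-order of the iterates can be lower than that of the gap. If no strictly complementary solution exists, Lemma 3.1 shows that every run satisfying A2 has $\inf_k\mu_{k+1}/\mu_k>0$.

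Theorem 4.2 is an existence statement, and it does not supply a procedure for finding the starting point. This matters in Case II. The third equation in (4.4) determines a block of the next iterate, whereas the third equation in (4.5) constrains the current one.

As an illustration, minimize $X_{22}$ subject to $X_{11}=1$, with $n=2$ and the HKM direction. Equation (1.3) gives
$$\Delta X_{12}=-\tfrac12\big(1+\sigma\mu/Y_{11}\big)X_{12}.$$
Under A2 and A3, the entry $X_{12}$ is thus multiplied at each step by a factor tending to $\frac12$. This is compatible with Theorem 3.2(ii) only if $X^k_{12}$ is exactly zero from some iteration on. The example is in line with the use of extra centering for the HKM and NT directions in [9, 12].

Our analysis is confined to feasible iterates and to the directions of Cases I and II. For the AHO direction we have used centrality of $\operatorname{sym}(XY)$. Part (i) of Theorem 3.2 needs only $\lambda_{\min}(X^kY^k)\ge\gamma\mu_k$, but we do not know whether that weaker condition suffices for the other parts in Case I.
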